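# The minimum signal for the adaptive lasso in scalar-on-function regression with Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step adaptive lasso with a kernel norm penalty (SOFIA, by Fathi, Cremona and Severino) selects the active functional predictors when their coefficients are large enough. We determine how small these coefficients can be under the best tuning. We consider independent Gaussian predictors whose covariance is diagonal in the kernel basis, with degree of ill-posedness $\eta$, and a bounded number of active coefficients of smoothness $s$. For selection consistency over all models with at most $n^a$ predictors, the critical exponent of the signal size $n^{-\omega}$ is
$$\omega^*(a)=\min\left\{\frac{s}{2s+\eta+1},\ \frac{s\,[\eta-(\eta-1)\min(a,1)]}{2(s+\eta)}\right\}.$$
The lower bound allows any sieve dimension that depends only on $n$, and it covers cross-validated penalty levels. In this model, the known signal condition can therefore be weakened by a power of $n$ exactly when $a<1$. In an intermediate range, the required signal grows polynomially with the number of irrelevant predictors.

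## 1 Introduction

In sparse regression, irrelevant predictors are usually cheap: the signal needed to discard $p$ of them grows like a power of $\log p$. We show that this can fail for the adaptive lasso when the predictors are functions.

We consider the scalar-on-function model
$$Y_i=\sum_{j=1}^p\langle\beta_j^*,X_{ij}\rangle_{\mathbb H}+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with predictors in a separable Hilbert space $\mathbb H$ and coefficients in a subspace $\mathbb K$ defined by a trace-class operator $K$. Following Zou (2006), Fathi, Cremona and Severino (2025) proposed the estimator SOFIA. It minimizes
$$\frac1{2n}\sum_{i=1}^n\Big(Y_i-\sum_{j=1}^p\langle\beta_j,X_{ij}\rangle_{\mathbb H}\Big)^2+\lambda\sum_{j=1}^pw_j\|\beta_j\|_{\mathbb K}\tag{2}$$
over an $m$-dimensional sieve, first with unit weights and then with the reciprocal norms of the first fit.

Their oracle property requires a lower bound on the smallest active norm $b$. Suppose that the covariance eigenvalues decay like $l^{-\eta}$ and the truncation error like $m^{-s}$. Their Assumption 4(2) then asks for $b\gg m^{-s}+m^\eta\sqrt{\log p/n}$, and hence for
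$$b\gg(\log p/n)^{s/(2(s+\eta))}.\tag{3}$$
The same exponent appears in the estimation rate of their Corollary 2. We ask how far (3) can be improved by a different analysis or a different tuning.

### 1.1 Related works

The theory of functional variable selection consists mostly of sufficient conditions. Guo, Li and Hsing (2023) prove support recovery for a functional elastic net when each active predictor contributes a standard deviation of order at least $n^{-1/4}$. On our coefficient class this requires $b\gtrsim n^{-s/(4s+2\eta)}$, which is more than (3) for polynomial $p$. Guo, Li and Du (2026) and Wu, Luo and Zhang (2026) extend that method. Roche (2019) gives upper bounds on the prediction error of the functional group lasso. These works allow more general designs than ours, but do not identify the signal that their estimators need.

Among negative results, Bach (2008) shows that consistent estimation and selection by a one-step kernel lasso force a penalty level above $n^{-1/2}$. Thresholds and phase diagrams for scalar predictors are given by Wainwright (2009) and Genovese et al. (2012), and Wang, Weng and Maleki (2020) study the tuning of two-stage methods. Unstandardized norms are known to lose power in directions of low variance (Simon and Tibshirani, 2012; Balasubramanian, Li and Yuan, 2021). Our intermediate regime is reminiscent of the implicit regularization by many weak features in Bartlett et al. (2020). We know of no earlier result on the signal threshold of the two-step functional estimator.

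The proofs borrow the primal–dual witness method (Wainwright, 2009), the idea of leaving one predictor out (El Karoui et al., 2013), and the inradius bound for Gaussian polytopes (Gluskin, 1989).

### 1.2 Our contributions

We work with independent Gaussian predictors, a covariance that is diagonal in the basis of $K$ and decays polynomially, and a bounded number of active predictors. Put $a_0=(2s+\eta)/(2s+\eta+1)$. For selection consistency over all models with at most $p=n^a$ predictors, the critical signal has three regimes. Logarithmic factors are omitted in the table.

| Range | Critical signal |
|---|---|
| $0<a\le a_0$ | $n^{-s/(2s+\eta+1)}$ |
| $a_0\le a\le1$ | $(p^{\eta-1}/n^{\eta})^{s/(2(s+\eta))}$ |
| $a\ge1$ | $n^{-s/(2(s+\eta))}$ |

The improvement for $a<1$ comes from a first step whose penalty is a power of $n$ below the noise level. The matching lower bound allows data-driven penalty levels that treat the predictors symmetrically, and any sieve dimension that depends only on $n$.

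When $p/n\to\infty$ we prove more, for a general covariance. An active predictor whose coefficient lies in a direction of sufficiently low variance is absent from the entire lasso path, even without noise.

## 2 Mathematical framework

Write $K=\sum_l\theta_lv_l\otimes v_l$, where $(v_l)$ is an orthonormal basis of $\mathbb H$ and $\theta_1\ge\theta_2\ge\dots>0$. The space $\mathbb K$ is the Hilbert space with orthonormal basis $e_l=\sqrt{\theta_l}\,v_l$. We identify it with $\ell^2$ and write $\|\cdot\|$ for its norm, for Euclidean norms, and for operator norms. Note that $\langle\beta,X\rangle_{\mathbb H}=\langle\beta,KX\rangle_{\mathbb K}$.

### 2.1 Model

**Assumption 1.** The $X_{ij}$ are i.i.d. centered Gaussian elements of $\mathbb H$, with a law that does not depend on $n$. The covariance operator $\Gamma$ of $KX_{ij}$ in $\mathbb K$ satisfies $\langle\Gamma e_1,e_1\rangle>0$. The errors are i.i.d. $N(0,\sigma^2)$, with $\sigma\ge0$, and are independent of the predictors.

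Active and null predictors are thus independent. Fathi et al. treat deterministic designs under boundedness and operator-norm conditions that a Gaussian sample need not satisfy. Our results concern their estimator under this random design, and are not statements about their exact class of designs. We do not restandardize the sample.

### 2.2 Finite-dimensional approximation and tuning

Let $\mathbb K^{(m)}$ be the span of $e_1,\dots,e_m$, let $\beta^{(m)}$ be the projection of $\beta$ on it, and let $\Gamma^{(m)}$ be the compression of $\Gamma$ to it. The dimension $m=m_n$ is always deterministic.

The first step $\tilde{\boldsymbol\beta}$ minimizes (2) over $(\mathbb K^{(m)})^p$ with $\lambda=\lambda_1>0$ and $w_j=1$. The second step $\hat{\boldsymbol\beta}$ uses $\lambda=\lambda_2>0$ and $w_j=1/\|\tilde\beta_j\|$, where an infinite weight forces a zero coefficient. If there are several minimizers, we take the one of least norm.

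We write $\mathcal A$ and $\hat{\mathcal A}$ for the supports of $\boldsymbol\beta^*$ and $\hat{\boldsymbol\beta}$. The sieve oracle $\hat{\boldsymbol\beta}^O$ is the least squares fit in $\mathbb K^{(m)}$ that uses only the predictors in $\mathcal A$.

A *symmetric rule* chooses $(\lambda_1,\lambda_2)$ as a measurable function of the responses and the projected predictors that is invariant under relabeling of the predictors. Deterministic choices and cross-validation are examples.

### 2.3 Asymptotic assumptions

**Assumption 2.** We have $\sigma=1$ and $\Gamma e_l=l^{-\eta}e_l$ for all $l$, with $\eta>2$.

This holds, for example, if $\theta_l=l^{-\eta_1}$ and the predictors have covariance eigenpairs $(l^{-\eta_2},v_l)$, with $\eta_1,\eta_2>1$ and $\eta=\eta_1+\eta_2$.

Fix $s>0$ and an integer $p_0\ge1$. For $b>0$, let $\mathcal B(b)$ be the set of coefficient vectors with $1\le|\mathcal A|\le p_0$ such that, for every $j\in\mathcal A$,
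$$b\le\|\beta_j^*\|\le1,\qquad\|\beta_j^*-\beta_j^{*(k)}\|\le k^{-s}\quad\text{for all }k\ge1.$$
Finally, put $\nu_n=n^{-s/(2s+\eta+1)}$ and
$$b_{n,p}=\begin{cases}\max\big\{\nu_n,\ (p^{\eta-1}/n^\eta)^{s/(2(s+\eta))}\big\},&p\le n,\\[2pt](\log p/n)^{s/(2(s+\eta))},&p>n.\end{cases}$$
The two terms of the maximum are equal at $p=n^{a_0}$.

## 3 Theoretical results

All proofs are in the Supplementary material, and $\epsilon\in(0,1/2)$ is fixed throughout. We begin with the lemma that lets us treat all penalty levels at once. For $U\subset\mathbb R^n$ and a standard Gaussian vector $g$, define the radius $\operatorname{rad}(U)=\sup_{u\in U}\|u\|$ and the width $\operatorname{wid}(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle$.

**Lemma 1 (Width of a residual path).** *Let $\mathcal C\subset\mathbb R^n$ be closed and convex with $0\in\mathcal C$, and let $v\in\mathbb R^n$. Let $r_\kappa$ be the projection of $v$ on $\kappa\mathcal C$, and put $z_\kappa=r_\kappa/\kappa$. For $0<\kappa'<\kappa$,*
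$$\|z_{\kappa'}-z_\kappa\|^2\le\|z_{\kappa'}\|^2-\|z_\kappa\|^2,\qquad\|r_{\kappa'}-r_\kappa\|^2\le\|v-r_{\kappa'}\|^2-\|v-r_\kappa\|^2.$$
*For every nonempty $I\subset(0,\infty)$, each of the sets $\{z_\kappa:\kappa\in I\}$ and $\{v-r_\kappa:\kappa\in I\}$ has width at most its radius.*

The two inequalities are elementary properties of projections. Their value here is that the resulting width does not depend on the dimension. The first application does not need Assumption 2.

**Theorem 1.** *Let Assumption 1 hold, let $p/n\to\infty$, and let $m$ and $\beta_2^*,\dots,\beta_p^*$ be arbitrary. Suppose that the denominator below is positive and*
$$\frac{n\|\Gamma\beta_1^*\|^2}{\sigma^2+\langle\Gamma\beta_1^*,\beta_1^*\rangle}\le(2-\epsilon)\,\|\Gamma^{(m)}\|\log(p/n).\tag{4}$$
*Then $P(\tilde\beta_1=0\text{ for all }\lambda_1>0)\to1$.*

If $\beta_1^*$ is an eigenfunction of $\Gamma$ with eigenvalue $\mu>0$, the left side of (4) is at most $n\mu$. When $\mu$ is below a constant times $\log(p/n)/n$, the predictor is therefore lost whatever its amplitude and however small the noise. Reweighting cannot recover it.

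The next theorem gives the functional oracle property.

**Theorem 2 (Sufficient signal).** *Let Assumptions 1–2 hold. There is a constant $C$ with the following property. Suppose that $b\ge Cb_{n,p}$ and that either*

*(a) $p\le n^{1-\epsilon}$ and $b/(\nu_n\sqrt{\log n})\to\infty$, or*

*(b) $p>n$ and $\log p=o(n)$.*

*Take $m=\lceil b_{n,p}^{-1/s}\rceil$. Then there are deterministic $\lambda_1,\lambda_2$ such that, uniformly over $\mathcal B(b)$,*
$$P(\hat{\mathcal A}=\mathcal A)\to1,\qquad\|\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}^O\|=o_P(m^\eta/\sqrt n).$$
*The same tuning works uniformly over all smaller numbers of predictors.*

In case (a) we take $\lambda_1\asymp n^{-1/2}k^{(1-\eta)/2}$ with $k\asymp\min(m,n/p)$. Informally, the first step lets each null predictor fit about $k$ coordinates of noise. The resulting null norms are $O(\nu_n)$, so the weights separate null from active predictors. The sample has only $n$ degrees of freedom to share, which caps $k$ at $n/p$. Our main result shows that this cap is a property of the estimator itself.

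**Theorem 3 (Necessary signal).** *Let Assumptions 1–2 hold and let $b=o(b_{n,p})$. In each of the following cases there is $\boldsymbol\beta^*\in\mathcal B(b)$, with one active predictor and not depending on the tuning, for which the conclusion holds.*

*(a) Let $n^\epsilon\le p\le n^{1-\epsilon}$. Whenever $p<n^{a_0}$, assume also that $pm\notin(n/8,16n)$. Then, for every symmetric rule,*
$$\limsup_{n\to\infty}P(\hat{\mathcal A}=\mathcal A)\le1-c,\qquad c=c(\eta,\epsilon)>0.$$

*(b) Let $p\ge n^{1+\epsilon}$ and $\log p=o(n)$. Then, for every $m$, the probability that some pair $(\lambda_1,\lambda_2)$ selects the active predictor tends to zero.*

Theorems 2 and 3 identify the order $b_{n,p}$ with no logarithmic loss when $n^{a_0+\epsilon}\le p\le n^{1-\epsilon}$, and also in the setting of Theorem 3(b). In the latter setting the estimation error is at least $b$ with high probability. Hence the exponent $s/(2(s+\eta))$ cannot be improved for estimation either, unless weak coefficients are excluded.

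Theorem 3(a) leaves out nearly square designs when $p<n^{a_0}$. This restriction disappears if consistency is required for all $p\le n^a$ and, as in Fathi et al., $m$ depends only on $n$.

**Corollary 1 (Critical exponent).** *Let Assumptions 1–2 hold, let $a,\omega>0$, and let $\omega^*(a)$ be as in the abstract. Consider the property*
$$\inf_{2\le p\le n^a}\ \inf_{\boldsymbol\beta^*\in\mathcal B(n^{-\omega})}P(\hat{\mathcal A}=\mathcal A)\to1.\tag{5}$$
*If $\omega<\omega^*(a)$, then (5) holds for some $m,\lambda_1,\lambda_2$ depending only on $n$. If $\omega>\omega^*(a)$, then (5) fails for every sequence $m_n$ and every symmetric rule.*

For comparison, we record what the classical chi-square test achieves (Ingster and Suslina, 2003; Hilgert, Mas and Verzelen, 2013).

**Proposition 1.** *Under Assumptions 1–2, marginal chi-square screening with known $s$, $\eta$ and $\omega$ satisfies (5) for every $a>0$ and every $0<\omega<2s/(4s+2\eta+1)$.*

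This exponent exceeds $\omega^*(a)$ for every $a$ and does not depend on $a$. The polynomial cost of irrelevant predictors is thus caused by the estimator.

## 4 Conclusions and future work

In the Gaussian model of Section 2, the signal condition (3) can be weakened by a power of $n$ when $p$ is polynomially smaller than $n$. It has the right order when $p\ge n^{1+\epsilon}$ and $\log p=o(n)$.

Several questions remain. For $p\le n^{a_0}$, our bounds differ by a factor $\sqrt{\log n}$, and we do not treat a nearly square design at one prescribed $p$. Theorem 3(a) bounds the failure probability away from zero but does not show that it tends to one. The tuning in Theorem 2 uses $s$, $\eta$ and $b$, and we do not know whether cross-validation attains the same rates. Data-driven sieve dimensions and correlated predictors are also open.

# Supplementary material

## S1 Proofs

### S1.1 Notation and Gaussian inequalities

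The letters $c,C$ denote positive constants that may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

Let $A_j$ be the $n\times m$ matrix with entries $\langle KX_{ij},e_l\rangle_{\mathbb K}$. Put $y=Y/\sqrt n$, $x_j=\beta_j/\sqrt n$ and $\kappa=\sqrt n\lambda$. Then (2) becomes
$$\tfrac12\Big\|y-\sum_jA_jx_j\Big\|^2+\kappa\sum_jw_j\|x_j\|.$$
With $r=y-\sum_jA_jx_j$, the optimality conditions are
$$\|A_j^\top r\|\le\kappa w_j,\qquad A_j^\top r=\kappa w_jx_j/\|x_j\|\ \text{ if }x_j\ne0.\tag{S1}$$
All minimizers have the same residual, so a strict inequality forces $x_j=0$ in every minimizer.

When predictor $j$ is left out, put $\mathcal C=\{z:\|A_i^\top z\|\le1\text{ for all }i\ne j\}$. Convex duality gives
$$F_\kappa(v):=\min_x\Big\{\tfrac12\Big\|v-\sum_{i\ne j}A_ix_i\Big\|^2+\kappa\sum_{i\ne j}\|x_i\|\Big\}=\max_{r\in\kappa\mathcal C}\Big\{\langle r,v\rangle-\tfrac12\|r\|^2\Big\}.\tag{S2}$$
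The maximizer $r_\kappa$ is the residual of this problem and is the projection of $v$ on $\kappa\mathcal C$. In particular, $\|r_\kappa\|\le\|v\|$ and $\|v-r_\kappa\|\le\|v\|$. The first-step block $\tilde x_j$ minimizes $F_\kappa(y-A_jx)+\kappa\|x\|$ at $\kappa=\kappa_1$.

Let $G$ be a standard Gaussian $n_1\times n_2$ matrix and let $t>0$. We use four known results. Each of the first three holds with probability at least $1-2e^{-t^2/2}$ (Gordon, 1985; Davidson and Szarek, 2001).

- **(G1)** Gordon's inequality. If $N\le\|\cdot\|$ is a seminorm on $\mathbb R^{n_1}$, then $N(Gx)\ge(\mathbb EN(g)-\sqrt{n_2}-t)\|x\|$ for all $x$.
- **(G2)** Chevet's inequality. For a fixed matrix $M$ with Frobenius norm $\|M\|_F$ and a bounded set $U$,
$$\sup_{u\in U}\|MG^\top u\|\le2\|M\|_F\operatorname{rad}(U)+\|M\|\big(2\operatorname{wid}(U)+t\operatorname{rad}(U)\big).$$
- **(G3)** If $n_1\ge n_2$, all singular values of $G$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$.
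- **(G4)** The Gaussian correlation inequality (Royen, 2014). For closed symmetric convex sets $U,V$, we have $P(G\in U\cap V)\ge P(G\in U)P(G\in V)$.

Under Assumption 2, $A_j=G_jD$, where the $G_j$ are independent standard Gaussian matrices and $D=\operatorname{diag}(l^{-\eta/2})_{l\le m}$. The subscripts $\le k$ and $>k$ keep the indicated coordinates or columns and set the others to zero. Put
$$\psi(k)=k^{(1-\eta)/2}.$$
Then $\|D_{>k}\|_F\le C\psi(k)$ and $\|D_{>k}\|\le\psi(k)/\sqrt k$. By (G2) and Gaussian concentration, for each $j$, with probability at least $1-e^{-cn}$,
$$\|G_jD_{>k}\|\le C\sqrt{n/k}\,\psi(k),\qquad\|G_jD_{>k}\|_F\le C\sqrt n\,\psi(k)\qquad(1\le k\le n).\tag{S3}$$

### S1.2 Proof of Lemma 1

The vector $z_\kappa$ is the projection of $v/\kappa$ on $\mathcal C$. With $d=z_{\kappa'}-z_\kappa$, the projection inequalities give
$$\langle v/\kappa-z_\kappa,d\rangle\le0\le\langle v/\kappa'-z_{\kappa'},d\rangle.$$
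Subtracting yields $(1/\kappa'-1/\kappa)\langle v,d\rangle\ge\|d\|^2$. Hence $\langle z_\kappa,d\rangle\ge\langle v,d\rangle/\kappa\ge0$, which is the first claim. The second is the projection inequality for $\kappa\mathcal C$, applied to its element $r_{\kappa'}$.

Both sets therefore satisfy $\|u-u'\|^2\le\big|\|u\|^2-\|u'\|^2\big|$. The right side is the variance of a Brownian increment between the times $\|u\|^2$ and $\|u'\|^2$. By the Sudakov–Fernique inequality, such a set of radius $R$ has width at most the expected maximum of Brownian motion on $[0,R^2]$. This equals $R\sqrt{2/\pi}$. ∎

### S1.3 Proof of Theorem 1

Leave out predictor 1 and put $\mu=\|\Gamma^{(m)}\|$, so that $\mu\ge c$. Let $f$ be a top unit eigenvector of $\Gamma^{(m)}$. The vectors $A_jf/\sqrt\mu$, $j\ge2$, are the rows of a standard Gaussian $(p-1)\times n$ matrix.

On $\mathbb R^{p-1}$, let $N(u)$ be $n^{-1/2}$ times the sum of the $n$ largest values of $|u_j|$. Then $N\le\|\cdot\|$. For fixed $\delta\in(0,1)$, the number of coordinates of $g$ above $(1-\delta)\sqrt{2\log(p/n)}$ is binomial with mean $\gg n$. Hence $\mathbb EN(g)\ge(1-o(1))\sqrt{2n\log(p/n)}$. By (G1) with $t=\sqrt n$, w.h.p.,
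$$\max_{j\ge2}\|A_j^\top z\|\ge(1-o(1))\sqrt{2\mu\log(p/n)}\,\|z\|\quad\text{for all }z.$$
Thus $R:=\operatorname{rad}(\mathcal C)\le(1+o(1))\,(2\mu\log(p/n))^{-1/2}$.

Let $W_i=\langle\beta_1^*,X_{i1}\rangle_{\mathbb H}+\varepsilon_i$. Its variance $\varsigma^2$ is the denominator in (4). Gaussian regression on $W$ gives
$$A_1=\varsigma^{-2}\,W\big((\Gamma\beta_1^*)^{(m)}\big)^\top+G\Sigma^{1/2},\qquad0\preceq\Sigma\preceq\Gamma^{(m)}.$$
Here $G$ is standard Gaussian and independent of $W$ and of the other predictors. It is therefore independent of the path $z_\kappa\in\mathcal C$ associated with $v=y$. By Lemma 1, (G2) and $\operatorname{tr}\Gamma<\infty$,
$$\sup_{\kappa>0}\|A_1^\top z_\kappa\|\le R\Big\{(1+o_P(1))\frac{\sqrt n\,\|\Gamma\beta_1^*\|}{\varsigma}+O_P(1)\Big\}\le\sqrt{1-\epsilon/2}+o_P(1).$$
So, w.h.p., $\|A_1^\top r_\kappa\|<\kappa$ for all $\kappa$. The solution without predictor 1 then satisfies (S1), with strict inequality at $j=1$. ∎

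### S1.4 An inequality for one predictor

The next lemma limits how much the other predictors can compensate for a change in one block. It holds even when they nearly interpolate the data. In this lemma, and in both cases (a) below, $p\le n^{1-\epsilon}$ and
$$q=\lfloor n/(8p)\rfloor.$$

Fix a left-out index $j$, matrices $G_i$ ($i\ne j$) satisfying (S3), a constant $B\ge1$, and a vector $v$ with $\|v\|\le B$. Fix also a set $\mathcal R\subset\mathbb R^n$ of at most $n^3$ points, with radius and width at most $B$. Call a pair $(\kappa,L)$ with $L\ge1$ *admissible* if

1. $m\le q$ or $L\kappa\ge C_0\psi(q)$; and
2. some $\rho\in\mathcal R$ satisfies $\rho/L\in\kappa\mathcal C$ and $\|\rho-Lr_\kappa\|\le1/n$.

The constant $C_0$ depends only on $\eta$ and is chosen in the proof.

**Lemma S1.** *Let $G$ be a standard Gaussian $n\times m$ matrix. There are constants $c_0,C_1>0$, depending on $\eta$ and $B$, such that the following holds for large $n$. There are an event $\Omega$ of probability at least $1-e^{-c_0n}$ and events $\mathcal E_k$ of probability at least $1-e^{-2k}$, the latter closed, symmetric and convex in $G$. For $1\le k\le c_0n$, on $\Omega\cap\mathcal E_k$,*
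$$L\big\{F_\kappa(v-GDx-\vartheta v)-F_\kappa(v)\big\}\ge\sqrt k\,\|Dx_{\le k}\|-C_1\Big\{\psi(k)\|x_{>k}\|+\frac kn+|\vartheta|\Big\}\tag{S4}$$
*for all admissible $(\kappa,L)$, all $x\in\mathbb R^m$ and all $\vartheta\in\mathbb R$.*

*Proof.* **Step 1: a seminorm.** For $\rho\in\mathcal R$, let $E$ be the orthogonal complement of $v$, $\rho$, the vectors $A_iA_i^\top\rho$, and the first $\min(m,q)$ columns of each $G_i$, for $i\ne j$. Its codimension is at most $p(q+1)\le n/4$. Define
$$\mathcal H=\Big\{h\in E:\|h\|\le1,\ \max_{i\ne j}\|A_i^\top h\|\le C_0\psi(q)\Big\},\qquad N_\rho(u)=\max_{h\in\mathcal H}\langle h,u\rangle.$$
Then $N_\rho\le\|\cdot\|$ is a seminorm and $N_\rho(v)=0$.

Let $g_E$ be the projection of $g$ on $E$, so that $A_i^\top g_E=(G_iD_{>q})^\top g_E$. By Gaussian concentration and (S3), with probability at least $1-pe^{-q/2}$,
$$\|A_i^\top g_E\|\le\|G_iD_{>q}\|_F+\sqrt q\,\|G_iD_{>q}\|\le C\sqrt n\,\psi(q)\quad\text{for all }i\ne j.$$
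Also $\|g_E\|\ge\sqrt n/2$ w.h.p. Choosing $C_0=2C$, we get $g_E/\|g_E\|\in\mathcal H$ w.h.p. Therefore $\mathbb EN_\rho(g)\ge\sqrt n/4$.

**Step 2: a dual perturbation.** Let $(\kappa,L)$ be admissible, with associated point $\rho$. For $h\in\mathcal H$ and $t\in[0,1]$, put
$$r'=\big(\sqrt{1-t^2}\,\rho-th\big)/L.$$
The vectors $A_i^\top\rho$ and $A_i^\top h$ are orthogonal. Both have norm at most $L\kappa$ by admissibility, since $A_i^\top h=0$ when $m\le q$. Hence $r'\in\kappa\mathcal C$.

Condition 2 shows that the dual objective in (S2) at $\rho/L$ is within $(B+1)/(Ln)$ of $F_\kappa(v)$. Insert $r'$ in the dual formula for $F_\kappa(v-u)$, and use $h\perp v,\rho$ and $1-\sqrt{1-t^2}\le t^2$. Maximizing over $h$ gives
$$L\{F_\kappa(v-u)-F_\kappa(v)\}\ge tN_\rho(u)-(B^2+1)t^2-|\langle\rho,u\rangle|-\frac{B+1}n.\tag{S5}$$

**Step 3: the Gaussian block.** For each $\rho\in\mathcal R$, apply (G1) to $N_\rho$ and the first $\min(m,\lfloor n/400\rfloor)$ columns of $G$, with deviation $\sqrt n/20$. Let $\Omega$ be the event on which these bounds and (S3) for $G$ all hold. On $\Omega$, for $u=GDx+\vartheta v$ and $k\le n/400$,
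$$N_\rho(u)\ge\tfrac17\sqrt n\,\|Dx_{\le k}\|-C\sqrt{n/k}\,\psi(k)\|x_{>k}\|.$$
Define
$$\mathcal E_k=\Big\{\max_{\rho\in\mathcal R}\|G_{\le k}^\top\rho\|\le C'\sqrt k,\ \ \max_{\rho\in\mathcal R}\|D_{>k}G^\top\rho\|\le C'\psi(k)\Big\}.$$
By (G2) with deviation $3\sqrt k$, it has the stated probability for a suitable $C'$. On $\mathcal E_k$,
$$|\langle\rho,u\rangle|\le C'\sqrt k\,\|Dx_{\le k}\|+C'\psi(k)\|x_{>k}\|+B^2|\vartheta|.$$
Now take $t=7(C'+1)\sqrt{k/n}$ in (S5). This is at most 1 when $c_0$ is small, and (S4) follows. ∎

### S1.5 Proof of Theorem 2

All bounds in this section are uniform over $\mathcal B(b)$, and they use $p$ only as an upper bound on the number of predictors. Write $S=\mathcal A$, $x^O=\hat{\boldsymbol\beta}^O/\sqrt n$ and $\Lambda=\log(np)$. Let $A_S=G_SD_S$ be the concatenation of the active blocks.

**Lemma S2.** *Suppose that $m\to\infty$ and $m^\eta(m+\Lambda)=o(n)$, and let $\delta_n\to0$. Then, w.h.p., every $x$ supported on $S$, with $r=y-A_Sx$ and $\phi=\|A_S^\top r\|$, satisfies:*

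*(i) $\|x-x^O\|\le4m^\eta\phi/n$;*

*(ii) $\|A_j^\top r\|\le C_2\sqrt\Lambda+o(1)\,\phi$, uniformly in $j\notin S$;*

*(iii) if $\phi\le\delta_n$, then $x_j\ne0$ for all $j\in S$.*

*Proof.* By (G3), $\|n(G_S^\top G_S)^{-1}-I\|\le C\sqrt{m/n}$ w.h.p. Since $x^O-x=(A_S^\top A_S)^{-1}A_S^\top r$, (i) follows.

Next, $r=(y-A_Sx^O)+A_S(x^O-x)$. The first term has norm at most $\|y\|\le C$. The second lies in the column space of $A_S$ and has norm at most $2\phi\sqrt{m^\eta/n}$. The null blocks are independent of $(y,A_S)$. So (G2) with $t=2\sqrt\Lambda$ and a union bound give
$$\max_{j\notin S}\|A_j^\top r\|\le C_2\sqrt\Lambda+C\sqrt{m+\Lambda}\,\sqrt{m^\eta/n}\,\phi,$$
which is (ii).

Finally, let $f$ be the unit vector of the first coordinate of a block $j\in S$. As $D_Sf=f$,
$$\|n(A_S^\top A_S)^{-1}f-f\|\le C\sqrt{m^{\eta+1}/n}\to0.$$
Hence $|\langle f,x-x^O\rangle|\le2\phi/n$. Given the predictors, $\langle f,x^O\rangle$ is Gaussian with variance at least $1/(2n^2)$. Its absolute value exceeds $2\delta_n/n$ with probability $1-O(\delta_n)$, which proves (iii). ∎

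**First step in case (a).** Here $n^{1/(2s+2\eta)}\le m\le2n^{1/(2s+\eta+1)}$, so Lemma S2 applies. Use Lemma S1 with $B^2=2(1+p_0)$, $\mathcal R=\{r_{\kappa_1}\}$, $L=1$ and $\vartheta=0$, where
$$k=\min(m,q),\qquad\kappa_1=\max(1,C_0,2C_1)\,\psi(k).$$
The pair $(\kappa_1,1)$ is admissible. The vectors $v$ used below have norm at most $B$ w.h.p.

For $j\notin S$, take $v=y$ and $G=G_j$. Comparing $\tilde x_j$ with zero and using (S4), we obtain $\kappa_1\|\tilde x_j\|\le C_1\psi(k)\|\tilde x_j\|+C_1k/n$. Since $k$ is at least a positive power of $n$, a union bound gives, w.h.p.,
$$\max_{j\notin S}\|\tilde\beta_j\|\le\sqrt{k^{\eta+1}/n}\le C\nu_n.\tag{S6}$$

For $j\in S$, put $x_j^*=\beta_j^{*(m)}/\sqrt n$ and $v=y-A_jx_j^*$. Because $\Gamma$ is diagonal, $G_j$ is independent of $v$ and the other blocks. With $d=\tilde x_j-x_j^*$, optimality gives
$$F_{\kappa_1}(v-A_jd)-F_{\kappa_1}(v)\le\kappa_1\|d\|.$$
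Apply (S4) at the index $k^*=\lceil4\kappa_1^2m^\eta\rceil$, which satisfies $m\le k^*=o(n)$. The left side is then at least $2\kappa_1\|d\|-C_1k^*/n$. Therefore
$$\|\tilde\beta_j-\beta_j^{*(m)}\|\le C\max\{\psi(m),\psi(q)\}\frac{m^\eta}{\sqrt n}\le Cb_{n,p}.\tag{S7}$$
The last inequality uses $\psi(m)m^\eta/\sqrt n\le C\nu_n$ and $\psi(q)/\sqrt n\le Cb_{n,p}^{(s+\eta)/s}$.

**First step in case (b).** Now $m\asymp(n/\log p)^{1/(2s+2\eta)}$ and $\Lambda\le2\log p$, so Lemma S2 applies again. Take $\kappa_1=2C_2\sqrt\Lambda$. The minimizer restricted to $S$ has $\phi\le\sqrt{p_0}\,\kappa_1$. By (ii), it satisfies (S1) strictly at every null predictor. It is thus the first-step solution, and (i) gives $\|\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}^O\|\le Cb_{n,p}$.

The vector $Y-A_S\boldsymbol\beta_S^{*(m)}$ is independent of $A_S$ and has i.i.d. centered entries of variance at most $1+p_0$. Hence
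$$\|\hat{\boldsymbol\beta}^O-\boldsymbol\beta^{*(m)}\|=O_P\big(\sqrt{m^{\eta+1}/n}\big)=o_P(b_{n,p}).$$
So the final bound in (S7) holds in this case too, and all null weights are infinite.

**Second step.** We have $m^{-s}\le b_{n,p}$. If the constant in the theorem is large, the first step therefore gives $\|\tilde\beta_j\|\ge b/2$ for all $j\in S$. Take $\kappa_2=(b\nu_n\sqrt{\log n})^{1/2}$ in case (a), and $\kappa_2=b/\log n$ in case (b).

The weighted minimizer restricted to $S$ has $\phi\le2\sqrt{p_0}\,\kappa_2/b\to0$. By (iii), all its active blocks are nonzero. For null predictors, (ii) gives $\|A_j^\top r\|=O(\sqrt\Lambda)$. In case (a), (S6) gives $\kappa_2w_j\gg\sqrt\Lambda$, and in case (b) these weights are infinite. The restricted minimizer is therefore the second-step solution. Finally, (i) gives $\|\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}^O\|\le4m^\eta\phi/\sqrt n$. ∎

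### S1.6 Proof of Theorem 3

Put $l_0=\lfloor b^{-1/s}\rfloor$, let $\beta_1^*=l_0^{-s}e_{l_0}$, and set the other coefficients to zero. This vector belongs to $\mathcal B(b)$, and $l_0b_{n,p}^{1/s}\to\infty$. Write
$$\Delta=\sqrt n\,\|\Gamma\beta_1^*\|=\sqrt n\,l_0^{-s-\eta}.$$
In case (b), $\Delta^2=o(\log p)=o(\log(p/n))$, so Theorem 1 applies. The rest of this section treats case (a).

**Step 0: reductions.** If $m<l_0$, the blocks $A_j$ are i.i.d. and independent of $Y$. Symmetry then gives $P(\hat{\mathcal A}=\{1\})\le1/p$. We may thus assume $m\ge l_0$, and in particular $m\to\infty$.

If $p\ge n^{a_0}$, then $b_{n,p}^{-1/s}\ge n/p$, so $pm/n\to\infty$. In all cases, then, either $m\le q$ or $pm\ge16n$.

If $b_{n,p}=\nu_n$, then $\Delta/\psi(l_0)=(l_0b_{n,p}^{1/s})^{-(2s+\eta+1)/2}$. Otherwise $\Delta/\psi(n/p)=(l_0b_{n,p}^{1/s})^{-(s+\eta)}$. Hence
$$\Delta=o\big(\psi(\min(l_0,q))\big).\tag{S8}$$

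Let $g_0$ be column $l_0$ of $G_1$ and put $\gamma=l_0^{-s-\eta/2}$, so that $Y=\gamma g_0+\varepsilon$. Replace this column by $g'=(g_0-\gamma\varepsilon)/\sqrt{1+\gamma^2}$. The resulting matrix $G$ is standard Gaussian and independent of $y$ and the null blocks. Since $g_0=\gamma Y/(1+\gamma^2)+g'/\sqrt{1+\gamma^2}$,
$$A_1x=GDx'+\vartheta y,\qquad|\vartheta|\le\Delta|x_{l_0}|,\tag{S9}$$
where $x'$ is $x$ with coordinate $l_0$ divided by $\sqrt{1+\gamma^2}\le\sqrt2$. In the same way,
$$\|A_1^\top u\|\le\|DG^\top u\|+\Delta|\langle y,u\rangle|.\tag{S10}$$
We work on the event, of high probability, that $1/2\le\|y\|\le2$ and the null blocks satisfy (S3). We leave out predictor 1 and take $v=y$.

**Step 1: all penalty levels are admissible.** Put $L_\kappa=1$ if $m\le q$, and $L_\kappa=\max\{1,C_0\psi(q)/\kappa\}$ if $pm\ge16n$.

In the second case, the first $q'=\lceil16n/p\rceil$ columns of the null blocks number at least $8n$ in total. By (G3), w.h.p., every $z\in\mathcal C$ satisfies
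$$n\|z\|^2\le\sum_{j\ge2}\|G_{j,\le q'}^\top z\|^2\le p\,(q')^{\eta}.$$
So $\operatorname{rad}(\mathcal C)\le C/\psi(q)$. Each vector $L_\kappa r_\kappa$ equals either $r_\kappa$ or $C_0\psi(q)z_\kappa$. By Lemma 1, in both cases the set of these vectors has radius and width at most a constant $B\ge2$.

Split the levels with $L_\kappa=1$ into $O(n^2)$ classes on which $\|y-r_\kappa\|^2$ varies by at most $n^{-2}$. Split the other levels in the same way according to $\|L_\kappa r_\kappa\|^2$. Represent each class by the limit $\rho$ of $L_\kappa r_\kappa$ along a nonincreasing sequence in the class that tends to its infimum, taken constant if the infimum is attained.

By Lemma 1, this limit exists and is within $1/n$ of $L_\kappa r_\kappa$ throughout the class. Also $\rho/L_\kappa\in\kappa\mathcal C$, because the sets $\kappa\mathcal C$ are closed and increase with $\kappa$. With $\mathcal R$ the set of representatives, every pair $(\kappa,L_\kappa)$ is admissible.

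Apply Lemma S1 conditionally on $y$ and the null blocks, and put $\mathcal E=\bigcap_{k\le c_0n}\mathcal E_k$. This event is closed, symmetric and convex in $G$, and its conditional probability is at least $1/2$.

**Step 2: the active fit is small.** Put $\kappa_0=\psi(2)/8$ and suppose that $\kappa=\kappa_1\le\kappa_0$. Let $k$ be the largest even integer with $k\le\min(m,q)$ and $\kappa\le\psi(k)/8$. If $m>2k$, maximality gives either $\kappa>\psi(k+2)/8$ or $q<k+2<m$. Hence
$$m\le2k\qquad\text{or}\qquad L_\kappa\kappa\ge c_1\psi(k),\tag{S11}$$
for a constant $c_1>0$.

Fix an integer $M\ge2$ with $2C_1\psi(M)\le c_1/2$, and put $k'=Mk$, so that $k'=o(n)$. Write $x=\tilde x_1$. By (S8), uniformly in $\kappa$:

- if $l_0>k'$, then $\min(l_0,q)\ge k$, so $\Delta|x_{l_0}|\le o(1)\,\psi(k')\|x_{>k'}\|$;
- if $l_0\le k'$, then $\min(l_0,q)\ge l_0/M$, so $\Delta|x_{l_0}|\le o(1)\sqrt{k'}\,\|Dx_{\le k'}\|$.

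Optimality gives $F_\kappa(y-A_1x)+\kappa\|x\|\le F_\kappa(y)$. Combine this with (S9), with (S4) at the index $k'$, and with $\sqrt{k'}\|Dx_{\le k'}\|\ge\psi(k')\|x_{\le k'}\|$. On $\Omega\cap\mathcal E$ we obtain
$$\tfrac12\psi(k')\|x_{\le k'}\|+L_\kappa\kappa\|x\|\le2C_1\psi(k')\|x_{>k'}\|+C_1k'/n.$$
In the first case of (S11), $x_{>k'}=0$. In the second, the first term on the right is at most $L_\kappa\kappa\|x\|/2$. Thus, for all $\kappa_1\le\kappa_0$,
$$\|\tilde x_1\|^2\le Ck^{\eta+1}/n^2.\tag{S12}$$

**Step 3: the total fit is large.** Let $P_k$ be the projection on the span of the first $k$ columns of all $p$ blocks, and put $Q=P_k-P_{k/2}$. W.h.p., the following hold simultaneously for all even $k$ with $2\le k\le\min(m,q)$.

- $\|Qy\|\ge\frac12\sqrt{pk/n}$. Indeed, given the predictors, $n\|Qy\|^2$ is noncentral chi-square with $pk/2$ degrees of freedom, and $p\ge n^\epsilon$.
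- These $pk\le n/8$ columns have smallest singular value at least $\sqrt n/2$, by (G3).
- The matrix $[G_1D_{>k/2},\dots,G_pD_{>k/2}]$ has norm at most $C\sqrt n\,k^{-\eta/2}$, by (G2).

Let $\tilde r$ be the full first-step residual, and take $k$ from Step 2. By (S1),
$$\|Q\tilde r\|^2\le\|P_k\tilde r\|^2\le\frac4n\,pk^\eta\kappa_1^2\le\frac{pk}{16n}.$$
Since $Q$ annihilates the first $k/2$ columns of each block,
$$\tfrac14\sqrt{pk/n}\le\|Q(y-\tilde r)\|\le C\sqrt n\,k^{-\eta/2}\Big(\sum_j\|\tilde x_j\|^2\Big)^{1/2}.$$
Together with (S12), this gives, for all $\kappa_1\le\kappa_0$,
$$\sum_j\|\tilde x_j\|^2\ge c\,p\,\|\tilde x_1\|^2.\tag{S13}$$

**Step 4: the second step.** Suppose that $\kappa_1\le\kappa_0$ and that $\hat{\mathcal A}=\{1\}$ for some $\kappa_2$. By (S1), the second-step residual equals $(I+tA_1A_1^\top)^{-1}y$ for some $t>0$. Let $u_t$ be this vector normalized to length one. Then (S1) also gives
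$$\|\tilde x_j\|\,\|A_j^\top u_t\|\le\|\tilde x_1\|\,\|A_1^\top u_t\|\le\|\tilde x_1\|\,\|A_1^\top u_0\|\quad\text{for all }j.\tag{S14}$$
For the last inequality, note that $\|A_1^\top u_t\|^2$ is a weighted mean of the eigenvalues of $A_1A_1^\top$. Passing from $0$ to $t$ multiplies the weights by a decreasing function of the eigenvalue.

We claim that, w.h.p.,
$$\sup_{t\ge0}\sum_{j\ge2}\|A_j^\top u_t\|^{-2}\le Cp.\tag{S15}$$
The curve $(u_t)$ is independent of the null blocks. In an eigenbasis of $A_1A_1^\top$, each coordinate has constant sign, and its square is a rational function of degree at most $2n$. A nonconstant coordinate thus takes each value at most $2n$ times, and has total variation at most $2n$. So the curve has length at most $2n^2$ and admits an $n^{-2}$-net of at most $3n^4$ of its points.

Put $h=\lceil5/\epsilon\rceil$ and $d=4h+1$, so that $d\le m$ for large $n$. For a fixed unit vector $u$, the variables $\|G_{j,\le d}^\top u\|^{-2}$, $j\ge2$, are i.i.d. inverse chi-square, with mean at most one and a finite moment of order $2h$. By Markov's inequality for the centered moment of order $2h$, their sum exceeds $2p$ with probability at most $Cp^{-h}\le Cn^{-5}$.

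W.h.p., the sum is therefore at most $2p$ at every net point. At these points each $\|G_{j,\le d}^\top u\|$ is at least $(2p)^{-1/2}$. By (G3), moving $u$ by $n^{-2}$ changes each of these norms by at most $Cn^{-3/2}$. Hence the sum is at most $8p$ on the whole curve. Since $\|A_j^\top u\|\ge d^{-\eta/2}\|G_{j,\le d}^\top u\|$, (S15) follows.

Selection of predictor 1 requires $\tilde x_1\ne0$. So (S13)–(S15) yield $cp\le1+Cp\|A_1^\top u_0\|^2$. For large $n$, this implies $\|A_1^\top y\|\ge c$.

**Step 5: large first penalties.** If $\kappa_1>\kappa_0$, selection of predictor 1 requires $\|A_1^\top r_{\kappa_1}\|\ge\kappa_0$, by (S1).

Put $q''=\lfloor\sqrt q\rfloor$. Let $\Pi$ project on the orthogonal complement of the first $\min(m,q'')$ columns of all null blocks. The vector $\Pi y$ is independent of their remaining columns. By (G2) and a union bound, w.h.p.,
$$\max_{j\ge2}\|A_j^\top\Pi y\|\le C\psi(q'')\le\kappa_0.$$
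Thus $\Pi y\in\kappa_0\mathcal C$, and
$$\sup_{\kappa\ge\kappa_0}\|y-r_\kappa\|\le\|y-\Pi y\|=O_P\big(\sqrt{pq''/n}\big)=o_P(1).$$
Lemma 1, (G2) and (S10) now give $\sup_{\kappa\ge\kappa_0}\|A_1^\top(y-r_\kappa)\|=o_P(1)$. So selection again implies $\|A_1^\top y\|\ge c$.

**Conclusion.** By Steps 4 and 5, (S10) and $\Delta\to0$, there is $\delta=\delta(\eta,\epsilon)>0$ with the following property. Outside an event of probability $o(1)$, no pair $(\lambda_1,\lambda_2)$ gives $\hat{\mathcal A}=\{1\}$ on
$$\mathcal E\cap\big\{\|DG^\top y\|\le\delta\|y\|\big\}.$$
Given $y$ and the null blocks, both events are closed, symmetric and convex in $G$. The second has conditional probability at least
$$\pi_0=P\Big(\sum_{l\ge1}l^{-\eta}\xi_l^2\le\delta^2\Big)>0,$$
where the $\xi_l$ are independent standard Gaussian variables. By (G4), the intersection has conditional probability at least $\pi_0/2$. This proves case (a) with $c=\pi_0/2$. ∎

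### S1.7 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* If $\omega<\omega^*(a)$, apply Theorem 2 with $p=\lfloor n^a\rfloor$ when $a<1$, and with $p=\lceil2n^a\rceil$ when $a\ge1$.

If $\omega>\omega^*(a)$, continuity gives $a'\in(0,\min(a,1))$ with $\omega>\omega^*(a')$. Put $p'=\lfloor n^{a'}\rfloor$. For each $n$, at least one $p\in\{p',128p'\}$ satisfies $pm_n\notin(n/8,16n)$. For this choice, $p\le n^a$ eventually and $n^{-\omega}=o(b_{n,p})$. Theorem 3(a) shows that (5) fails. ∎

*Proof of Proposition 1.* Put $b=n^{-\omega}$ and $m=\lceil(2/b)^{1/s}\rceil$. Select $j$ when
$$T_j:=\|G_j^\top Y\|^2/\|Y\|^2>m+\sqrt m\log n.$$
For a null predictor, $T_j\sim\chi_m^2$. The probability of any false positive is thus at most $n^ae^{-c\log^2n}\to0$.

For an active predictor, put $f=D\beta_j^{*(m)}$ and $V=\operatorname{Var}(Y_1)$. Then $\|f\|\ge m^{-\eta/2}b/2$ and $V\le1+p_0$. Given $Y$, the vector $G_j^\top Y/\|Y\|$ is Gaussian with mean $\|Y\|f/V$ and covariance $I-ff^\top/V$. So $T_j$ is the sum of a $\chi^2_{m-1}$ variable and a term that is at least $cnm^{-\eta}b^2$ w.h.p. Finally,
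$$nm^{-\eta}b^2/\sqrt m\asymp n^{1-\omega(4s+2\eta+1)/(2s)}\gg\log n,$$
so every active predictor is selected w.h.p. ∎
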